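# Exact Reduction of Affine Variational Inequalities to Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prabhakar and Kulkarni reduce the dimension of an affine variational inequality (AVI) by projecting its polytope and its map from $\mathbb R^n$ to $\mathbb R^k$. We ask whether the projected problem is any easier than the original. For $k\le2$ it is solvable in polynomial time. For $k=3$ it is PPAD-complete, even for the single map $(x,y,z)\mapsto(z-x,-y,1)$. Thus every AVI on a polytope reduces exactly to a three-dimensional one. With a symmetric matrix the three-dimensional problem is CLS-complete, and so is finding a KKT point of a concave quadratic program of rank two. Randomness changes the picture. On a class of inputs containing all our hard instances, a uniformly random projection can, with high probability, be solved to $t$ bits by $n^{O(k)}t$ convex quadratic programs.

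## 1 Introduction

Dimensionality reduction rests on the expectation that a problem with few variables is cheap to solve. For constrained problems this needs justification, because a low-dimensional projection of a polytope can have exponentially many faces.

For a polytope $K\subseteq\mathbb R^n$ and a map $F(x)=Mx+q$, consider the following problem.

> **AVI$(K,M,q)$.** Find $x\in K$ with $(x'-x)^\top F(x)\ge0$ for all $x'\in K$.

Prabhakar and Kulkarni [1] draw a random $n\times k$ matrix $R$ with orthonormal columns and form
$$\widetilde K=R^\top K,\qquad \widetilde M=R^\top MR,\qquad \widetilde q=R^\top q .$$
(We omit their factor $\sqrt{n/k}$, which only rescales the solutions.) Step 5 of their algorithm passes AVI$(\widetilde K,\widetilde M,\widetilde q)$ to a solver. In their Section 5.1 they note that the facets of $\widetilde K$ are unavailable, and they report that a formulation with extra variables is nevertheless solved quickly.

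We ask what makes this step easy, and find that low dimension alone does not. Three dimensions and one fixed affine map already carry the full difficulty of all AVIs. A random choice of $R$, on the other hand, makes these same hard inputs easy. We are concerned only with the cost of Step 5, and do not use the approximation guarantee of [1].

The hardness has a geometric explanation. Let the lower boundary of $\widetilde K$ be a slightly perturbed paraboloid. The solutions on it are then essentially the zeros of a planar field $\nabla\psi+(\frac12(x^2+y^2),0)$, where $\psi$ is the perturbation. We control $\psi$, but the curl of this field is fixed. However, the curl changes sign across the line $y=0$. By folding the plane back and forth across that line, we can imitate an arbitrary field.

Section 2 constructs the polytopes we need, and Section 3 states the results. Sections 4 and 5 contain the proofs. Remarks and conclusions follow in Sections 6 and 7.

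### 1.1 Background

PPAD is the complexity class of Brouwer fixed point problems. AVIs include bimatrix games, so they are PPAD-hard in growing dimension [9]; see [3] for hardness on $\ell_p$ balls. In the plane, hardness is known for nonlinear maps given by circuits [8].

The closest result on low rank is Mehta's theorem [15] that bimatrix games $(A,B)$ with $\operatorname{rank}(A+B)=3$ are PPAD-hard. There the skew-symmetric part of the associated AVI has unrestricted rank. Her proof simulates a circuit by a linear program with two inputs, two outputs and a cost, so a direct adaptation to our setting would use five coordinates. We reach three, which is optimal. Our algorithm for $k=2$ follows the bisection idea of Adsul et al. [2] for rank-one games.

For symmetric $M$, the solutions are the KKT points of a quadratic program. Fearnley et al. [13] proved that finding one is complete for CLS $=$ PPAD $\cap$ PLS. A recent paper [18] obtains this with two negative eigenvalues, without bounding the number of positive ones. Our Hessian has only two nonzero eigenvalues, although our feasible region is a general polytope where theirs is a box.

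Several tools are borrowed. The folding description of a parabola goes back to [7, 17], and its version with bits to [6]. A division of a grid into four classes also appears in [13]. The oscillating coordinate changes in Section 4.1 are corrugations in the sense of Nash and Gromov [14].

Fast covering algorithms are known for randomly perturbed maps on a fixed domain [4]. In our setting the map and the domain depend on the same matrix $R$, which calls for a different estimate.

### 1.2 Problem definition

Write $\widetilde F(\xi)=\widetilde M\xi+\widetilde q$, and let $\Pi$ be the nearest-point map of $\widetilde K$. The *residual* of $\xi\in\widetilde K$ is $\|\xi-\Pi(\xi-\widetilde F(\xi))\|$. It vanishes exactly at the solutions, and solutions exist [11]. We study the projected AVI as a search problem.

> **PAVI$_k$.** Given rational $M,q,R$ with $R^\top R=I_k$, and a nonempty bounded rational polyhedron $K=\{x:Ax\le b\}$, find an exact rational solution of AVI$(\widetilde K,\widetilde M,\widetilde q)$.

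As in [1], put $B=\max_{x\in K}\|x\|$. We call $(K,M,q)$ *dominated* if $q\ne0$ and $\|M\|B\le\|q\|/10$. After rescaling $x$ and $F$, a dominated instance satisfies
$$B\le1,\qquad\|q\|=1,\qquad\|M\|\le1/10. \tag{1}$$

## 2 Projections of Polytopes

This section shows that a polyhedral paraboloid, perturbed by the values of an arbitrary circuit, is the projection of a polytope with few facets.

### 2.1 How to describe a parabola

Let $h\le1/4$ be a power of two. Define $D(x)=(x-ih)((i+1)h-x)$ for $x\in[ih,(i+1)h]$, $i\in\mathbb Z$. The function $D$ is even, $h$-periodic and $h$-Lipschitz, and $x^2+D(x)$ is the piecewise linear interpolant of $x^2$.

Fix $\ell\ge2$ and $c\in\{0,1\}$. A *$c$-interval* is an interval $[i,i+1]$ with $i\equiv c\pmod 2$. Put $w_j=2^{\ell+1-j}$ and define $J$ by $w_J=h$. For $|x|\le2^\ell-2$, let $x_0=x+2^\ell+c+\frac12$ and consider the linear system
$$
\begin{gathered}
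x_j\ge0,\quad a_j:=x_{j-1}-x_j\ge0,\quad b_j:=w_{j-1}-x_{j-1}-x_j\ge0\qquad(1\le j\le J),\\
\tfrac12\le x_\ell\le\tfrac32,\qquad 0\le\beta_j\le1,\quad 1-b_j\le\beta_j\le a_j\qquad(1\le j\le\ell).
\end{gathered}\tag{2}
$$
Define
$$T=w_0x_0-\sum_{j=1}^Jw_jx_j-(x_0^2-x^2),\qquad \Delta=\sum_{j=1}^{\ell}a_jb_j .$$
Note that $T$ is affine in the variables.

**Lemma 1.**

1. *If $x$ lies in a $c$-interval, then (2) has a solution with $\beta\in\{0,1\}^\ell$, $\Delta=0$ and $T=x^2+D(x)$.*
2. *There is a polynomial-time map $I$ from $\{0,1\}^\ell$ to $c$-intervals with the following property. For any solution of (2), if $\hat\beta$ is a nearest Boolean vector to $\beta$, then*
$$T\ge x^2+D(x)+\Delta/2,\qquad\|\beta-\hat\beta\|_\infty\le2\Delta,\qquad\operatorname{dist}(x,I(\hat\beta))\le2\Delta .$$

*Proof.* Let $p_j(t)=t(w_j-t)$. Then
$$p_{j-1}(x_{j-1})=a_jb_j+p_{j-1}(x_j)=a_jb_j+w_jx_j+p_j(x_j).$$
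Since $a_j+b_j=2(w_j-x_j)$, we have $x_J\in[0,h]$, and so $p_J(x_J)=D(x_J)$. Summing over $j$ gives
$$T=x^2+\sum_{j=1}^Ja_jb_j+D(x_J).\tag{3}$$

For part 1, take $x_j=\min(x_{j-1},w_{j-1}-x_{j-1})$. Then $a_jb_j=0$ and $D(x_j)=D(x)$ for every $j$. For $j\le\ell$ we have $x_j\in[\frac12,\frac32]+2\mathbb Z$, so $a_j+b_j\ge1$ and a Boolean $\beta_j$ is feasible.

For part 2, observe that $p_{j-1}-D$ is the piecewise linear interpolant of $p_{j-1}$. It is concave and symmetric about $w_j$. Since $x_j\le x_{j-1}\le w_{j-1}-x_j$, its value at $x_{j-1}$ is at least its value at $x_j$. That is,
$$D(x_{j-1})-D(x_j)\le a_jb_j.\tag{4}$$

Now let $j\le\ell$. If $\hat\beta_j=0$, then $b_j\ge\frac12$, so $\beta_j\le a_j\le2a_jb_j$; in this case put $U_j(t)=t$. If $\hat\beta_j=1$, then $a_j\ge\frac12$, so $1-\beta_j\le b_j\le2a_jb_j$; in this case put $U_j(t)=w_{j-1}-t$. This proves the bound on $\beta-\hat\beta$, and also gives
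$$|x_{j-1}-U_j(x_j)|\le2a_jb_j .$$
As $D\circ U_j=D$ and $h\le1/4$, the right side of (4) improves to $a_jb_j/2$ for $j\le\ell$. Summing and using (3) proves the bound on $T$. Finally, $x_0$ is within $2\Delta$ of $U_1\circ\dots\circ U_\ell([\frac12,\frac32])$. Shifting this interval by $-(2^\ell+c+\frac12)$ defines $I(\hat\beta)$. ∎

### 2.2 Perturbing a paraboloid

Let $\Omega$ be an axis-parallel rectangle with integer corners, with points written $\lambda=(x,y)$. Let $f:\Omega\cap\mathbb Z^2\to\mathbb Z$ be given by a Boolean circuit, and extend it to $\mathbb Z^2$ by taking nearest points in $\Omega$.

On each unit square, let $\phi$ be the convex envelope of the four corner values of $f$. Then $\phi$ is continuous. On each square it is the maximum of two affine functions with integer coefficients, each interpolating three corners. Put
$$Q(\lambda)=\tfrac12\big(x^2+D(x)+y^2+D(y)\big),$$
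and fix an integer $Z\ge1+\max_\Omega(\|\lambda\|^2+|\phi|)$ of polynomial bit length.

**Lemma 2.** *One can compute in polynomial time a rational $\epsilon_0\in(0,1)$, independent of $h$, with the following property. Given $h$ and a rational $\epsilon\in(0,\epsilon_0]$ in binary, one can construct in polynomial time a polytope whose projection on its first three coordinates is the convex hull of*
$$\mathcal E=\{(\lambda,z):\lambda\in\Omega,\ Q(\lambda)+\epsilon\phi(\lambda)\le z\le Z\}.$$

*Proof.* Choose $\ell$ with $\Omega\subseteq[-2^\ell+2,2^\ell-2]^2$. We define a polytope for each of the four pairs $(c,c')\in\{0,1\}^2$. Impose $\lambda\in\Omega$, system (2) for $x$ with parity $c$, and system (2) for $y$ with parity $c'$.

Build a NAND circuit that takes the two bit strings and computes the square $S=I\times I'$, together with affine functions $\phi_1,\phi_2$ such that $\phi=\max(\phi_1,\phi_2)$ on $S$. Write $\phi_i=\sum_ro_{ir}L_r$, where the $o_{ir}$ are output bits and the $L_r$ are fixed functions of the forms $\pm2^s$, $\pm2^sx$, $\pm2^sy$.

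Feed the real variables $\beta_j$ to this circuit. For a gate $g$ with inputs $g',g''$, impose
$$\max(1-g',1-g'')\le g\le\min(1,2-g'-g'').$$
Take $C_0\ge\max_{r,\lambda\in\Omega}|L_r(\lambda)|$, and add variables $t_{ir}$ and $z$ satisfying
$$|t_{ir}|\le C_0o_{ir},\qquad|t_{ir}-L_r(\lambda)|\le C_0(1-o_{ir}),$$
$$\tfrac12(T_x+T_y)+\epsilon\sum_rt_{ir}\le z\le Z\qquad(i=1,2).$$
All these constraints are linear, and all variables are bounded. By Lemma 1 with $\Delta=0$, every point of $\mathcal E$ lifts to one of the four polytopes.

Conversely, take any feasible point and put $\Delta=\Delta_x+\Delta_y$. Compare each gate with its Boolean value on the rounded inputs. Its error is at most the sum of the errors of its two inputs. Moreover, $t_{ir}$ differs from $\hat o_{ir}L_r(\lambda)$ by at most $C_0|o_{ir}-\hat o_{ir}|$, where $\hat o_{ir}$ is the Boolean value.

By Lemma 1, the input errors and $\operatorname{dist}(\lambda,S)$ are at most $2\Delta$. Since $\phi,\phi_1,\phi_2$ are Lipschitz,
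$$\max_i\sum_rt_{ir}\ge\phi(\lambda)-C_1\Delta .$$
Here $C_1\ge1$ is computable, has polynomial bit length, and does not depend on $h$ or $\epsilon$. Therefore
$$z\ge Q(\lambda)+\epsilon\phi(\lambda)+(\tfrac14-\epsilon C_1)\Delta .$$
For $\epsilon\le\epsilon_0:=1/(4C_1)$, the union of the four projections is thus exactly $\mathcal E$.

It remains to take the convex hull. By Balas's construction [5], the convex hull of nonempty polytopes $\{A_i\zeta\le b_i\}$ is described by $\zeta=\sum_i\zeta_i$, $A_i\zeta_i\le\mu_ib_i$, $\mu\ge0$, $\sum_i\mu_i=1$. ∎

## 3 Algorithm and Main Results

Our first result settles the worst case in every dimension.

**Theorem 1.**

1. *PAVI$_k$ is solvable in polynomial time whenever the matrix $[\widetilde M\ \ \widetilde q\,]$ has rank at most two, and in particular for $k\le2$.*
2. *PAVI$_k$ is PPAD-complete for every $k\ge3$. For $k=3$ this holds even if the instance is dominated, $R^\top$ keeps the first three coordinates, and*
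$$\widetilde F(x,y,z)=(z-x,\,-y,\,1).$$
3. *For symmetric $\widetilde M$, PAVI$_k$ is CLS-complete for every $k\ge3$. For $k=3$ this holds under the same restrictions, with $\widetilde F(x,y,z)=(-x,-y,1)$.*

The proof also shows that every AVI on a rational polytope lies in PPAD. Hence any such AVI can be converted in polynomial time into a three-dimensional one, every solution of which yields an exact solution of the original.

Read in $\mathbb R^n$, the theorem says that AVIs are polynomial when $M$ has rank one and PPAD-complete when $M$ has rank two. It also says that finding a KKT point of $x_3-\frac12(x_1^2+x_2^2)$ over a polytope is CLS-complete.

For random $R$ we use the normal map
$$G(w)=\widetilde F(\Pi w)+w-\Pi w,\qquad w\in\mathbb R^k .$$
One evaluation of $G$ costs one convex quadratic program, namely $\min_{x\in K}\|R^\top x-w\|^2$.

**Algorithm B**

1. **Input:** $(K,M,q)$ satisfying (1), a matrix $R$, and an integer $t\ge1$.
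2. Test by linear programming whether $\widetilde F$ has a zero in $\widetilde K$. If so, output it and stop.
3. Tile $[-3,3]^k$ with cubes of side $s=1/(8k)$.
4. Call a corner $w$ of a current cube *live* if $w\notin\widetilde K$ and $\|G(w)\|\le2\sqrt k\,s$. Discard the cubes with no live corner.
5. If $2\sqrt k\,s>2^{-t}$, split each remaining cube into $2^k$ cubes, halve $s$, and return to Step 4.
6. **Output:** $\Pi w$ for any live corner $w$.

**Theorem 2.** *Let $(K,M,q)$ satisfy (1), and let $\delta\in(0,1)$. Algorithm B always outputs a point of residual at most $2^{-t}$. If $R$ is a uniformly random orthonormal $n\times k$ matrix, then with probability at least $1-\delta-4k/n$ the algorithm solves at most $n^{O(k)}t/\delta$ linear and convex quadratic programs.*

The bound does not depend on the number of facets or extreme points of $K$, and only $R$ is random. For $k=3$, such a bound for every $R$ would make PPAD solvable in polynomial time, by Theorem 1 and the rounding argument in Section 4.3.

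## 4 Correctness of the Reduction

We pass through a planar problem with a parameter $\theta\in\{0,1\}$. Its input consists of a rectangle $\Omega$ with integer corners, a $C^1$ function $\psi$ on $\Omega$, and rationals $\gamma>0$ and $\Lambda\ge1$ in binary. We are promised that $\psi$ can be evaluated to any number of bits in polynomial time, and that $\Lambda$ bounds $|\psi|$, $\|\nabla\psi\|$ and the Lipschitz constant of $\nabla\psi$. With $e_1=(1,0)$, put
$$W(\lambda)=\nabla\psi(\lambda)+\tfrac\theta2\|\lambda\|^2e_1 .$$

> **Planar$_\theta$.** Find $\lambda\in\Omega$ with $(\lambda'-\lambda)^\top W(\lambda)\ge-\gamma$ for all $\lambda'\in\Omega$.

### 4.1 Problem reformulation

We use the following theorem of Chen and Deng [8]. Suppose a circuit assigns to each $p\in\{0,\dots,N\}^2$ a colour $c(p)\in\{(0,-1),(-1,0),(1,1)\}$. Suppose that $c(p)=(0,-1)$ when $p_2=0$, that $c(p)=(-1,0)$ when $p_1=0<p_2$, and that $c(p)=(1,1)$ on the rest of the boundary. Then finding a unit square whose corners carry all three colours is PPAD-complete.

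**Lemma 3.** *Planar$_1$ is PPAD-hard.*

*Proof.* **A continuous field.** Let $\zeta(t)=\cos^2(\pi t/2)$ for $|t|\le1$, and $\zeta(t)=0$ otherwise. Its integer translates sum to one. On the $(u,v)$-plane define
$$U=\sum_p\zeta(u-p_1)\zeta(v-p_2)\,c(p),\qquad\Phi=\tfrac12\operatorname{dist}^2(\cdot,[0,N]^2),\qquad V=U+\nabla\Phi .$$
Then $|U_i|\le1$ and $\|\nabla U_i\|\le\pi\sqrt2<5$, and $U$ vanishes outside $[-1,N+1]^2$.

Let $w'$ be the point of $[0,N]^2$ nearest to $w=(u,v)$, and put $g=w-w'$. Then
$$V(w)=\zeta(g_1)\zeta(g_2)U(w')+g,$$
and the boundary colours give $g^\top U(w')\ge0$. Every convex combination of two colours has norm at least $1/\sqrt5$, and $\cos^4(\pi/8)/\sqrt5>1/4$. Treating the cases $\|g\|\le1/4$ and $\|g\|>1/4$ separately, we obtain
$$\|V(w)\|\le\tfrac14\ \Longrightarrow\ w'\text{ lies in a square with all three colours.}\tag{5}$$

We now represent fields by 1-forms, since adding a gradient then has the same meaning in all coordinates.

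**First change of coordinates.** Put $L=4000$ and
$$x=u+\frac{\sin Lv}{100},\qquad a=U_1+\frac{U_2\cos Lv}{20},\qquad\chi_1=-\frac{U_1\sin Lv}{100}-\frac{U_2\sin2Lv}{2L}.$$
Then $dx=du+40\cos Lv\,dv$. Using $2\cos^2Lv=1+\cos2Lv$, we get
$$\alpha:=a\,dx+d\chi_1+d\Phi=V_1\,du+V_2\,dv+E_1,$$
where
$$E_1=\frac{U_2\cos Lv}{20}\,du-\frac{\sin Lv}{100}\,dU_1-\frac{\sin2Lv}{2L}\,dU_2,\qquad\|E_1\|<\tfrac18 .$$
From here on, partial derivatives refer to the coordinates $(x,v)$. Writing $\alpha=\alpha_1dx+\alpha_2dv$, we have
$$\|V\|\le\tfrac18+41|\alpha_1|+|\alpha_2|.\tag{6}$$

Outside $[-1,N+1]^2$ we have $\alpha=d\Phi$, so $\alpha_1=g_1$ and $\alpha_2=g_2-40g_1\cos Lv$. Put $H=N+200$. On the strip $-4\le x\le N+4$ we have $|g_1|\le4.01$, and hence
$$
\begin{aligned}
&\alpha_2\ge2\ \text{ if }v\ge H,&&\alpha_2\le-2\ \text{ if }v\le-H,\\
&\alpha_1\ge2\ \text{ if }x\ge N+3,&&\alpha_1\le-2\ \text{ if }x\le-3 .
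\end{aligned}\tag{7}
$$

**Second change of coordinates.** We next replace $a\,dx$ by the fixed form $\frac12y^2dx$. Put $\kappa=1/(100H)$ and $r=\sqrt{r_0^2+4a}$, where the integer $r_0\ge3$ is large enough that $|\partial_vr|\le\kappa/2$. Note that $|r-r_0|\le1$. For a frequency $\nu$ chosen below, let
$$y=\kappa v+r\sin\nu x,\qquad\chi_2=\frac{\kappa vr\cos\nu x}{\nu}+\frac{r^2\sin2\nu x}{8\nu}-\frac{r_0^2x}4 .$$
Since $\kappa/2\le\partial_vy<1$, the pair $(x,y)$ is a global coordinate system. Expanding $y^2$ gives
$$\tfrac12y^2dx+d\chi_2=\big(a+\tfrac12\kappa^2v^2\big)dx+E_2,\qquad E_2=\frac{\cos\nu x}\nu\,d(\kappa vr)+\frac{\sin2\nu x}{8\nu}\,d(r^2).$$

Let $\Omega=[-4,N+4]\times[-r_0-3,r_0+3]$ in the $(x,y)$-plane. On $\Omega$ we have $|v|\le(2r_0+4)/\kappa$, whatever the value of $\nu$. We may therefore choose $\nu$ so that the coefficients of $dx$ and $dv$ in $E_2$ have absolute value at most $10^{-4}$ on $\Omega$. Then choose $\gamma$ with $\gamma(1+\max_\Omega|\partial_xy|)\le10^{-4}$, and set
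$$\psi=\Phi+\chi_1+\chi_2-x^3/6,$$
regarded as a function of $(x,y)$.

All the functions used have Lipschitz first derivatives on the relevant region, and $\partial_vy\ge\kappa/2$. Hence $r_0$, $\nu$, $1/\gamma$ and $\Lambda$ can be taken polynomial in $N$, and so have polynomial bit length. Given $(x,y)$, we can approximate $v$ by bisection, and then $u$ and $\psi$. This is therefore a valid instance of Planar$_1$.

**Decoding a solution.** The identities above give
$$W_1dx+W_2dy=\alpha+\tfrac12\kappa^2v^2dx+E_2 .$$
Comparing coefficients of $dx$ and $dv$ on $\Omega$,
$$\big|W_1+W_2\,\partial_xy-\alpha_1-\tfrac12\kappa^2v^2\big|\le10^{-4},\qquad|W_2\,\partial_vy-\alpha_2|\le10^{-4}.\tag{8}$$

Let $(x,y)$ solve the instance. If $v\ge H$, then $y\ge-r_0-1$, so $(x,y-1)\in\Omega$. But (7) and (8) give $W_2>1$, a contradiction. The case $v\le-H$ is symmetric.

Thus $|v|<H$ and $|y|\le r_0+2$. Both vertical unit steps stay in $\Omega$, so $|W_2|\le\gamma$. Now (8) gives $|\alpha_2|\le2\cdot10^{-4}$ and $|W_1-\alpha_1|\le3\cdot10^{-4}$.

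If $x\ge N+3$ or $x\le-3$, then by (7) an inward horizontal unit step gives a contradiction. So both horizontal unit steps stay in $\Omega$, which gives $|W_1|\le\gamma$ and $|\alpha_1|\le4\cdot10^{-4}$. By (6), $\|V\|<1/4$. By (5), we find a square with three colours by approximating $(u,v)$ and testing the nearby squares. ∎

### 4.2 Error analysis

**Lemma 4.** *Planar$_\theta$ reduces in polynomial time to dominated instances of PAVI$_3$ in which $R^\top$ keeps the first three coordinates and $\widetilde F=(\theta z-x,-y,1)$.*

*Proof.* For a positive integer $m$, replace $\Omega$ by $m\Omega$ and $\psi$ by $m^2\psi(\cdot/m)$. This gives an equivalent problem with parameter $\theta'=\theta/m$ and tolerance $m^2\gamma$. The gradient of $\psi$ is still $\Lambda$-Lipschitz. We take $m$ so large that the new tolerance is at least $9\Lambda\operatorname{diam}\Omega$, and keep the names $\Omega,\psi,W$.

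Build a circuit for an integer-valued $f$ with $|f-\psi|\le1$ on $\Omega\cap\mathbb Z^2$, and let $\phi$ be as in Section 2.2. Let $\Gamma\ge1$ bound both $\|W\|$ and the Lipschitz constant of $\phi$ on $\Omega$. Put $\rho=2\epsilon(\Gamma+1)$. Choose $\epsilon\le\epsilon_0$ and then $h\le\epsilon$, both of polynomial bit length, so that
$$2\rho\Gamma\le1,\qquad\rho^2+h^2+\epsilon\max_\Omega|\phi|\le1 .$$
Apply Lemma 2, and let $(\lambda,z)$ solve the AVI on $\operatorname{conv}\mathcal E$ with the map $(\theta'\epsilon z-x,-y,1)$.

Put $p=\lambda-\theta'\epsilon ze_1$. Then $(\lambda,z)$ minimizes the linear function with gradient $(-p,1)$ on $\operatorname{conv}\mathcal E$. Hence it is a convex combination of points $(\lambda_i,(Q+\epsilon\phi)(\lambda_i))$, where each $\lambda_i$ minimizes $Q+\epsilon\phi-p^\top(\cdot)$ on $\Omega$. The function $Q-\frac12\|\cdot\|^2$ is $\epsilon$-Lipschitz. Taking directional derivatives, we get
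$$(\lambda_i-p)^\top d+\epsilon\phi'(\lambda_i;d)\ge-\epsilon\|d\|\qquad\text{whenever }\lambda_i+d\in\Omega.\tag{9}$$

Add (9) for $d=\lambda_j-\lambda_i$ to the same inequality with $i$ and $j$ exchanged. This gives $\|\lambda_i-\lambda_j\|\le\rho$. Consequently $\|\lambda_i-\lambda\|\le\rho\le\frac12$, and
$$\big|z-\tfrac12\|\lambda\|^2\big|\le\rho^2+h^2+\epsilon\max_\Omega|\phi|\le1 .$$

Consider an affine piece of $\phi$ on a square of $\Omega$ containing $\lambda_i$. Its partial derivatives are differences of $f$ along edges lying within distance $2$ of $\lambda$. Each is therefore within $2+2\Lambda$ of the corresponding partial derivative of $\psi$ at $\lambda$. It follows that
$$\phi'(\lambda_i;d)\le\nabla\psi(\lambda)^\top d+6\Lambda\|d\| .$$

Let $\lambda'\in\Omega$ have distance at least $\rho$ from the boundary. Then $d=\lambda'-\lambda$ is allowed in (9) for every $i$. Averaging over $i$ and dividing by $\epsilon$ gives $W(\lambda)^\top d\ge-8\Lambda\|d\|$. Every $\lambda''\in\Omega$ is within $2\rho$ of such a $\lambda'$, so
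$$W(\lambda)^\top(\lambda''-\lambda)\ge-8\Lambda\operatorname{diam}\Omega-1\ge-9\Lambda\operatorname{diam}\Omega .$$
Thus $\lambda$ solves the planar problem.

Finally, put $s=\epsilon/m$ and change coordinates to $(sx,sy,s^2z)$. With the map $(\theta z-x,-y,1)$ in the new coordinates, each variational inequality is the old one multiplied by $s^2$. Pad the matrix and vector with zeros on the auxiliary coordinates, so that $\|M\|\le\sqrt2$ and $\|q\|=1$. By taking $\epsilon$ small enough and scaling down the auxiliary coordinates, we ensure $B\le1/15$. The instance is then dominated. ∎

### 4.3 Proof of Theorem 1

Put $\widehat F(x)=R\widetilde F(R^\top x)$. A point $x\in K$ solves the AVI for $\widehat F$ on $K$ exactly when $R^\top x$ solves the projected AVI.

**Part 1.** If $\widehat F$ has a zero in $K$, linear programming finds it. Otherwise, linear programming duality provides a vector $c$ with $c^\top\widehat F\ge1$ on $K$. The values of $\widehat F$ span a space of dimension at most two, so
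$$\widehat F(x)=\big(c^\top\widehat F(x)\big)\big(u_0+\tau(x)u_1\big)$$
for fixed vectors $u_0,u_1$ and a ratio $\tau$ of affine functions. On $K$, $|\tau|$ has a bound of polynomial bit length. Let $X(t)$ be the set of minimizers of the cost $(u_0+tu_1)^\top x$ on $K$. We need a point $x\in X(\tau(x))$.

By bisection, maintain $t_-<t_+$ and vertices $x_\pm\in X(t_\pm)$ with $\tau(x_-)\ge t_-$ and $\tau(x_+)\le t_+$. Call $t$ *critical* if the costs of two vertices agree at $t$ but not identically. Critical values have polynomial bit length. After polynomially many steps, $[t_-,t_+]$ therefore contains at most one of them.

If the costs of $x_-$ and $x_+$ agree identically, then both vertices are optimal throughout the interval, and we put $t_0=t_+$. Otherwise their costs agree at a unique $t_0\in[t_-,t_+]$, which is the only critical value there. In either case, $x_-$ is optimal on $[t_-,t_0]$ and $x_+$ is optimal on $[t_0,t_+]$.

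If $\tau(x_-)\le t_0$, then $x_-$ is a solution. If $\tau(x_+)\ge t_0$, then $x_+$ is a solution. Otherwise the point of the segment $[x_-,x_+]$ at which $\tau=t_0$ is a solution.

**Membership in parts 2 and 3.** Let $\Pi_K$ be the nearest-point map of $K$. The map $x\mapsto x^+=\Pi_K(x-\widehat F(x))$ is Lipschitz and computable in polynomial time. Finding $x$ with $\|x-x^+\|\le\gamma$, for $\gamma$ given in binary, is therefore in PPAD [10]. When $\widetilde M$ is symmetric, $\widehat F$ is a gradient and this problem is in CLS [12].

To round such a point, let $I$ index the constraints active at $x^+$. Consider the linear program
$$\min\big\{\|\widehat F(x')+A_I^\top\mu\|_\infty:\ x'\in K,\ A_Ix'=b_I,\ \mu\ge0\big\}.$$
The optimality conditions for $x^+$ show that its value is at most $(1+\|\widetilde M\|)\gamma$. The bit length of this value is polynomial in the input, independently of $\gamma$. So for a suitable $\gamma$ of polynomial bit length the value is zero, and an optimal $x'$ is an exact solution.

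**Hardness.** For $k=3$, Lemmas 3 and 4 prove part 2.

For part 3 we use [12, Theorem 5.1]. It states that finding $\lambda\in[0,1]^2$ with $\|\lambda-\lambda^+\|\le\varepsilon$, where $\lambda^+=\Pi_{[0,1]^2}(\lambda-\eta\nabla\psi(\lambda))$, is CLS-hard. Here $\eta$ and $\varepsilon$ are given in binary, and $\psi$ is promised to be efficiently computable, with given Lipschitz constants for $\psi$ and $\nabla\psi$. Since
$$\|\lambda-\lambda^+\|^2\le\eta\,\nabla\psi(\lambda)^\top(\lambda-\lambda^+),$$
that problem reduces to Planar$_0$ with $\gamma=\varepsilon^2/\eta$. Lemma 4 then applies.

For $k>3$, add coordinates that are fixed at zero. ∎

## 5 Correctness of the Algorithm

Assume (1) throughout this section. We identify $\mathbb R^k$ with the range $E$ of $R$ and write $P=RR^\top$. Then $\widetilde K=PK$ and $\widetilde F(Px)=P(MPx+q)$. In the probability estimates we may assume $n>4k$, since otherwise the probability bound of Theorem 2 is vacuous.

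The difficulty is that $\widetilde K$ and $\widetilde F$ are correlated. We handle it by conditioning on a normal direction $u\in E$. This fixes the point of $K$ that is extreme in direction $u$, while the rest of $E$ stays uniformly random.

### 5.1 Error analysis

**Lemma 5.** *Fix a unit vector $u$ and a point $x$ with $\|x\|\le1$. Let $E=\mathbb Ru\oplus E'$, where $E'$ is a uniformly random $(k-1)$-dimensional subspace of $u^\perp$ with orthogonal projector $P'$. Then, for every $\gamma>0$,*
$$\mathbb P\big(\|Pq\|\le\tfrac12,\ \|P'(MPx+q)\|\le\gamma\big)\le(3\sqrt n\,\gamma)^{k-1}.$$

*Proof.* We may assume $k\ge2$ and $|u^\top q|\le\frac12$. Write $q=(u^\top q)u+sz$, where $z\perp u$ is a unit vector and $s\ge\sqrt3/2$.

Realize $E'$ as the column space of $Y+zg^\top$. Here the $k-1$ columns of $Y$ are standard Gaussian vectors in $\{u,z\}^\perp$, the vector $g$ is standard Gaussian in $\mathbb R^{k-1}$, and all are independent. Condition on $Y$. Let $E_0$ be its column space and $P_0$ the projector onto $E_0$. Then
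$$E'=\{e+(a^\top e)z:e\in E_0\},\qquad a=Y(Y^\top Y)^{-1}g\in E_0 .$$
The conditional density of $a$ is at most $(2\pi)^{-(k-1)/2}\det(Y^\top Y)^{1/2}$. By Hadamard's inequality, the expectation of this bound is at most $(n/2\pi)^{(k-1)/2}$.

Regard $P$ as a function $P_a$ of $a$. A unit vector in the range of $P_a$ is within $\|a-a'\|$ of the range of $P_{a'}$, and conversely. Hence $\|P_a-P_{a'}\|\le\|a-a'\|$. So $m(a)=MP_ax$ has norm and Lipschitz constant at most $1/10$. Define
$$f(a)=sa+P_0m(a)+\big(z^\top m(a)\big)a .$$
On the unit ball of $E_0$,
$$\|f(a)-f(a')\|\ge\big(s-\tfrac3{10}\big)\|a-a'\|\ge\tfrac12\|a-a'\| .$$

Suppose the event of the lemma occurs. Since $\|P'q\|=s\|a\|/\sqrt{1+\|a\|^2}$, we have $\|a\|\le1$. For $e\in E_0$,
$$e^\top f(a)=\big(e+(a^\top e)z\big)^\top\big(m(a)+q\big),$$
so $\|f(a)\|\le\sqrt2\,\gamma$. The possible values of $a$ thus form a set of diameter at most $6\gamma$, and hence of volume at most $(6\gamma)^{k-1}$. Multiplying by the density bound and averaging over $Y$ completes the proof. ∎

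Let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$, and put $S_\gamma=\{w\in E\setminus\widetilde K:\|G(w)\|<\gamma\}$.

**Lemma 6.** *For uniformly random $E$ and $0<\gamma\le\frac12$,*
$$\mathbb E\big[\mathbf 1_{\|Pq\|\le1/2}\operatorname{vol}_kS_\gamma\big]\le2k\,\omega_k\,\gamma^k\big(3\sqrt n\,(n+2)\big)^{k-1}.$$

*Proof.* Approximate $K$ in the Hausdorff metric by convex bodies in the unit ball with smooth support functions [16]. The maps $\Pi$ and $G$ converge pointwise, and the conditions defining $S_\gamma$ are strict. By Fatou's lemma, it suffices to treat a body $K$ whose support function $h_K$ is smooth away from the origin.

If $w\in E\setminus\widetilde K$ and $y=w-\Pi w$, then $\Pi w=P\nabla h_K(y)$. Write $y=\rho u$ with $\|u\|=1$, and put $x(u)=\nabla h_K(u)$. Then
$$w=y+P\nabla h_K(y),\qquad G(w)=\rho u+P\big(MPx(u)+q\big).$$

The Hessian $\nabla^2h_K(u)$ is positive semidefinite and annihilates $u$. Let $\sigma_j(u)$ be the sum of its principal minors of order $j$, with $\sigma_0=1$. This sum does not depend on the orthonormal basis, and its terms are nonnegative. Using a basis adapted to $E$, we see that the Jacobian of $y\mapsto w$ is at most $\sum_{j<k}\rho^{-j}\sigma_j(u)$.

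If $w\in S_\gamma$, then $\|P'(MPx(u)+q)\|\le\gamma$, where $P'$ projects onto $E\cap u^\perp$. Moreover, for fixed $u$ and $E$, the radius $\rho$ lies in a subinterval of $[0,2]$ of length at most $2\gamma$.

Integrate in polar coordinates and average over $E$. Choosing $E$ and then a uniform unit vector $u\in E$ is the same as choosing $u$ uniformly in $S^{n-1}$ and then $E$ as in Lemma 5. The expectation in the statement is therefore at most
$$k\omega_k\cdot2\gamma\cdot(3\sqrt n\,\gamma)^{k-1}\sum_{j<k}2^{k-1-j}\,\mathbb E_u\sigma_j(u).$$

Let $\mathbb B$ be the unit ball of $\mathbb R^n$. The curvature formula for mixed volumes, together with their monotonicity [16, Chapter 5], gives
$$\mathbb E_u\sigma_j(u)=\binom{n-1}j\frac{V(K[j],\mathbb B[n-j])}{\operatorname{vol}\mathbb B}\le n^j .$$
Finally, $\sum_{j<k}2^{k-1-j}n^j\le(n+2)^{k-1}$. ∎

### 5.2 Proof of Theorem 2

Both $\Pi$ and $I-\Pi$ are nonexpansive, so $G$ is $2$-Lipschitz. Suppose Step 2 finds no zero, and let $\xi$ be any solution of the projected AVI. Then $w^*=\xi-\widetilde F(\xi)$ is a zero of $G$ with $\|w^*\|<3$ and $w^*\notin\widetilde K$.

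By convexity, any cube containing $w^*$ has a corner outside $\widetilde K$, and that corner is live. Hence a live corner exists at every level. The output has residual
$$\|\Pi w-\Pi(w-G(w))\|\le\|G(w)\|\le2^{-t}.$$

Now consider a level with side $s$. The open balls of radius $s/2$ about the live corners are disjoint. At least half of each ball lies outside the convex set $\widetilde K$, and that part lies in $S_\gamma$ for $\gamma=4\sqrt k\,s\le\frac12$. By Lemma 6, the expected number of live corners, counted on the event $\|Pq\|\le\frac12$, is at most
$$4k\,(8\sqrt k)^k\big(3\sqrt n\,(n+2)\big)^{k-1}=n^{O(k)} .$$

Each live corner causes at most $6^k$ evaluations at the next level. The first level needs $(48k+1)^k$ evaluations, and there are at most $t$ levels. So the expected work on this event is $n^{O(k)}t$. Since $\mathbb E\|Pq\|^2=k/n$, the event fails with probability at most $4k/n$. Markov's inequality completes the proof. ∎

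## 6 Some Remarks About the Results

### 6.1 Representing the projected polytope

Given the facets of a three-dimensional polytope, one can solve any AVI on it by enumerating its faces. The hardness in Theorem 1 therefore comes from describing $\widetilde K$ as a projection. The two approaches in [1, Section 5.1] are to keep the extra variables or to eliminate them. Unless PPAD is solvable in polynomial time, neither yields a worst-case polynomial method, even for $k=3$.

### 6.2 On the accuracy

Theorem 1 concerns exact solutions, which is what Step 5 of [1] asks for, and equivalently exponentially small residuals. For fixed $k$ and bounded data, evaluating $G$ on a grid gives residual $\varepsilon$ in time polynomial in $1/\varepsilon$. The content of Theorem 2 is that the dependence becomes linear in $\log(1/\varepsilon)$.

### 6.3 On dominated instances

Every AVI is equivalent to a dominated one: append a coordinate fixed at zero and give it a large entry in $q$. This operation changes the randomly projected problem, however. We have not proved Theorem 2 without domination, and we do not know whether it holds in that generality.

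## 7 Conclusions

The projected AVI is solvable in polynomial time in dimension two, and is as hard as a general AVI from dimension three onwards. The same threshold holds for KKT points of quadratic programs. In both cases the affine map can be fixed in advance, so that the polytope carries all the difficulty. On the same class of inputs, a uniformly random projection of any fixed dimension is, with high probability, solved to high accuracy by polynomially many convex programs.
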